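# Minimax Rates for Conditional Moment Restrictions with ReLU Networks: An Exponential Price for Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional moment restrictions (CMRs), such as instrumental variable (IV) regression, are often solved over a ReLU network of fixed size. This class is finite-dimensional, which suggests a minimax rate of $N^{-1/2}$ in the sample size $N$. We show that, for a smooth and complete first stage, the rate is instead exactly $N^{-3/(4\kappa)}$. Here $\kappa\ge3$ is a rational number that depends only on the hidden widths and the number of endogenous regressors. With one endogenous regressor, $\kappa=2w+1$ for a single hidden layer of width $w$, and $\kappa$ has order $w_1\cdots w_L$ for wide networks of any fixed depth $L$. At any constant width of at least six, $\kappa$ grows exponentially with depth. The rate is therefore governed by the number of linear pieces of the network, which can far exceed its number of parameters. The main tool is an exact network of size $O(\log n)$ for the zigzag function with knots at $n+1$ Chebyshev points, when $n$ is a power of two.

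## 1 Introduction

A CMR specifies a function $f_0$ in a class $\mathcal F$ through the equation

$$\mathbb E[Y-f_0(X)\mid C]=0.\tag{P}$$

IV regression and proximal causal learning both have this form. The data reveal $f_0$ only through the operator $Tf=\mathbb E[f(X)\mid C]$. Since $T$ smooths, estimation over nonparametric classes can be very slow.

Shao et al. (2025) solve (P) with ReLU networks and analyse their estimator, DML-CMR, as a parametric one. They state a rate of $N^{-1/2}$ under a Jacobian condition, describe this rate as minimax optimal, and relate the condition to a bound on the ill-posedness

$$\nu=\sup_{f\in\mathcal F}\frac{\|f-f_0\|_2}{\|T(f-f_0)\|_2}.$$

This raises a question about the class itself: *what is the minimax rate for (P) over a fixed ReLU architecture?*

In ordinary regression with bounded outcomes, the answer is $N^{-1/2}$ up to a logarithm, and the architecture affects the constant. In a CMR, we find that it affects the exponent. Two networks can differ by a narrow bump with many vanishing moments, which a smooth first stage almost erases. A count of parameters suggests that the number of vanishing moments should be at most proportional to the size of the network. We show that it can be exponential in the size.

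Our contributions are as follows.

- In Section 4.1, we construct networks of width six and depth $L$ with $2^L-2$ vanishing moments, and analogous networks of larger width.
- In Sections 4.2 and 4.3, we prove that the minimax rate is an exact power of $N$, common to all smooth and complete first stages. With one endogenous regressor, we determine the exponent for shallow networks, and its order in the widths at every fixed depth.
- In Section 4.4, we show that slow rates occur near every function that leaves enough neurons unused. For analytic first stages, $O(\log\log N)$ parameters already force an error of order at least $1/\log N$.

## 2 Related Works

### 2.1 Conditional Moment Restrictions

Hall and Horowitz (2005) and Chen and Reiss (2011) derive minimax IV rates over smoothness classes. Kim et al. (2025) and the recent preprint arXiv:2612.22091 attain such rates with neural networks under link conditions on $T$. For general classes, Chen and Pouzo (2012) and Dikkala et al. (2020) bound the projected error and convert it to an $L^2$ error through a measure of ill-posedness. To our knowledge, the corresponding modulus has not been evaluated for a ReLU architecture.

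The Jacobian in Shao et al. (2025, Section 4.3) is the derivative of $\theta\mapsto\|T(f_\theta-f_0)\|_2^2$ at an interior minimum. As written, it is zero, so we read their hypothesis as an intended rank condition at the true parameter. Our results concern the worst case over the class and are compatible with root-$N$ estimation at a fixed regular parameter.

### 2.2 Finite-Dimensional Inverse Problems

Boysen and Munk (2008) estimate the parameters of a fixed step function at rate $N^{-1/2}$ in inverse regression. Alberti et al. (2020) prove stability on finite-dimensional manifolds when the forward map and its differential are injective.

The closest statistical precedent is the minimax rate $N^{-1/(4k-2)}$ for a mixing distribution with $k$ atoms (Heinrich and Kahn, 2018; Wu and Yang, 2020), which arises from colliding atoms with matching moments. Our shallow result adapts this mechanism. It does not settle the deep case, where knots outnumber parameters and cannot be placed freely. Our upper bounds use the classical sign-change argument (Karlin and Studden, 1966) and one-dimensional projections of polytopes, as in Gravin et al. (2012).

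### 2.3 Expressivity of Depth

Deep networks can have exponentially many linear pieces (Montúfar et al., 2014; Telgarsky, 2016), but oscillation alone does not make moments vanish. Representing an arbitrary linear spline takes a number of parameters proportional to its number of knots (Daubechies et al., 2022).

Our construction draws on two ideas. Ben-Tal and Nemirovski (2001) describe a regular polygon with logarithmically many reflections. Diakonikolas et al. (2020) use the symmetry of a regular polygon to obtain shallow networks with linearly many vanishing Gaussian moments.

## 3 Preliminaries

**Notations.** Let $I=[-1,1]$ and $\sigma(t)=\max(t,0)$. The norm $\|\cdot\|_2$ refers to the law of the data, and $\|\cdot\|_{L^2}$ to Lebesgue measure. The letter $c$ denotes a positive constant that may change between occurrences.

### 3.1 ReLU Networks

For hidden widths $\mathbf w=(w_1,\dots,w_L)$, let $\mathcal F=\mathcal F_d(\mathbf w,B)$ consist of the functions

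$$\mathsf A_{L+1}\circ\sigma\circ\mathsf A_L\circ\cdots\circ\sigma\circ\mathsf A_1:\mathbb R^d\to\mathbb R.$$

The maps $\mathsf A_\ell$ are affine, with all weights and biases in $[-B,B]$, and $\mathsf A_\ell$ has $w_\ell$ outputs for $\ell\le L$. We write

$$\Pi=\prod_{\ell=1}^L(w_\ell+1).$$

This is the standard upper bound on the number of linear pieces along a line.

### 3.2 The Statistical Model

Write $X=(A,S)$ and $C=(Z,S)$. Here $A\in I^D$ is endogenous, $Z\in\mathbb R^q$ is an instrument, and $S\in I^{d-D}$ is an optional context with support $\mathcal S$.

**Assumption 1 (Smoothness).** Given $C$, the variable $A$ has a density $p(\cdot\mid C)$ whose $C^r(I^D)$ norm is bounded uniformly in $C$, for each $r$. The marginal density of $A$ is bounded away from zero on $I^D$.

**Assumption 2 (Completeness).** Let $\Phi_{z,s}(a)=\mathbb E[1\{Z\le z\}\,p(a\mid C)\mid S=s]$. For each $r$ and $z$, the map $s\mapsto\Phi_{z,s}$ is continuous from $\mathcal S$ to $C^r(I^D)$. For each $r$ and $s$, the span of $\{\Phi_{z,s}:z\in\mathbb R^q\}$ is dense in $C^r(I^D)$.

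Ordinary completeness corresponds to density in $L^2$, so Assumption 2 is a smooth version of it.

**Example.** Let $Z$ be independent of $S$, with compact support that has nonempty interior. Consider the truncated Gaussian first stage

$$p(a\mid z,s)\propto\exp\big(-|a-m(s)-\Gamma(s)z|^2/2\big),\qquad a\in I^D,$$

where $m$ and $\Gamma$ are continuous and $\Gamma(s)$ has rank $D$. Both assumptions hold, and only density needs an argument. Suppose that a continuous linear functional $\mathcal L$ on $C^r$ annihilates $\Phi_{z,s}$ for all $z$. Then it annihilates $p(\cdot\mid z,s)$ for all $z$ in the support of $Z$. The analytic function $\zeta\mapsto\mathcal L(e^{\zeta\cdot a-|a|^2/2})$ therefore vanishes on an open set, hence everywhere. Differentiation shows that $\mathcal L$ annihilates all polynomial multiples of $e^{-|a|^2/2}$. These are dense, so $\mathcal L=0$.

Fix the law of $(X,C)$. Let $\mathcal M$ be the set of pairs $(f_0,\mathbb P)$ where $f_0\in\mathcal F$ and $\mathbb P$ is a law of $(Y,X,C)$ with this marginal, satisfying (P) and $\mathbb E(Y-f_0(X))^2\le1$. For $N$ independent observations, the minimax risk is

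$$\mathcal R_N=\inf_{\widehat f}\ \sup_{(f_0,\mathbb P)\in\mathcal M}\big(\mathbb E\|\widehat f-f_0\|_2^2\big)^{1/2}.$$

The infimum includes estimators that know the first stage.

## 4 Solving CMRs over ReLU Networks

This section states the results. All proofs are in Appendix A.

### 4.1 The Chebyshev Zigzag

Project a regular $m$-gon of radius $R$ and phase $\varphi$ onto a line, and place a neuron at each projected vertex:

$$F_m^{R,\varphi}(x)=\sum_{k=0}^{m-1}\sigma\big(x+R\cos(\varphi+2\pi k/m)\big).$$

Define $H_n=F_n^{1,0}-F_n^{1,\pi/n}$.

**Theorem 1 (Exact representation).** Let $b_1,\dots,b_L$ be positive integers with $n=b_1\cdots b_L\ge3$.

(a) The function $H_n$ vanishes outside $I$ and has slopes alternately $1$ and $-1$ between the points $-\cos(i\pi/n)$, $0\le i\le n$. It is orthogonal to all polynomials of degree at most $n-3$.

(b) A network with hidden widths $(2b_1+2,\dots,2b_{L-1}+2,\;b_L+2)$ computes $H_n$ exactly on $\mathbb R$. Its output bias is zero and its parameters are at most $16n^5$ in absolute value.

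Part (a) is an integrated form of the classical orthogonality of the sign of a Chebyshev polynomial of the second kind. Part (b) is the new step. It rests on an identity which shows that, once four $m$-gons have been computed, a rotated $m$-gon costs one further neuron, however large $m$ is.

### 4.2 An Estimator for Solving CMRs

Put $K=(D+1)\Pi^{2D}(2D+2\Pi)^D$. For a function $h$ on $I^D$ and a multi-index $\gamma$, let

$$\mu_\gamma(h)=\int_{I^D}a^\gamma h(a)\,da,\qquad M(h)=\max_{|\gamma|\le K}|\mu_\gamma(h)|.$$

Let $\mathcal U$ consist of the test functions

$$u(Z,S)=1\{Z\le z\}\,1\{S\in\Omega\}\,\operatorname{sgn}\mu_\gamma\big((f-f')(\cdot,S)\big),$$

where $z\in\mathbb R^q$, $\Omega$ is a half-open box, $|\gamma|\le K$ and $f,f'\in\mathcal F$. The estimator is

$$\widehat f\in\arg\min_{f\in\mathcal F}\ \sup_{u\in\mathcal U}\Big|\frac1N\sum_{i=1}^N(Y_i-f(X_i))\,u(C_i)\Big|.\tag{1}$$

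The criterion is continuous in the parameters, and we take the lexicographically first minimiser. This combines indicator instruments (Domínguez and Lobato, 2004) with an adversarial criterion (Dikkala et al., 2020). It needs no estimate of the first stage. We make no claim about its computational cost.

### 4.3 Theoretical Analysis

We first show that each architecture has a rate of its own.

**Theorem 2 (Minimax rate).** For every $\mathbf w$ and $D$ there is a rational number $\kappa=\kappa_D(\mathbf w)\ge3$ with the following property. For all $d\ge D$, all $B>0$ and every law of $(X,C)$ satisfying Assumptions 1 and 2,

$$\mathcal R_N\asymp N^{-3/(4\kappa)}.$$

The estimator (1) attains this rate.

The first stage, the weight bound and the dimension of the context affect only the constants. The next theorem evaluates the exponent.

**Theorem 3 (Dependence on the architecture).**

(a) For one hidden layer of width $w$, we have $\kappa_1(w)=2w+1$.

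(b) If all widths are at least four, then for every $D$,

$$\kappa_D(\mathbf w)\ge2(w_L-1)\prod_{\ell<L}\big(\lfloor w_\ell/2\rfloor-1\big).$$

(c) For all widths, $\kappa_1(\mathbf w)\le2\Pi-1$ and $\kappa_D(\mathbf w)\le\Pi^{c_D}$, where $c_D$ depends only on $D$.

With one endogenous regressor, a shallow network thus has rate $N^{-3/(8w+4)}$, which is $N^{-1/4}$ for a single neuron. At fixed depth, (b) and (c) give $\kappa_1\asymp w_1\cdots w_L$. If all widths are at least six, they give $\Pi^{1/3}\le\kappa_D\le\Pi^{c_D}$ at every depth. For constant width $w\ge6$ and fixed $D$, the rate is therefore

$$N^{-w^{-\Theta(L)}}.$$

### 4.4 Unused Neurons and Ill-posedness

Slow rates also occur near any target that a narrower network can represent. The next two results need neither completeness nor bounded regressors.

**Proposition 4 (Local lower bound).** Let $n$ be as in Theorem 1, and let $\mathbf v$ be the widths in part (b) of that theorem. Suppose that the first coordinate of $X$ has a conditional density given $C$ that is uniformly bounded in $C^{n-2}(I)$, and a marginal density bounded away from zero on $I$. Let $f_0\in\mathcal F_d(\mathbf w-\mathbf v,B)$, or let $f_0=0$ if $\mathbf w=\mathbf v$.

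Then $\nu=\infty$ at $f_0$. Moreover, there are $f_N\in\mathcal F$ converging uniformly to $f_0$ such that the minimax risk over $\{f_0,f_N\}$ is at least $cN^{-3/(4n)}$.

If the depth grows even very slowly with $N$, no polynomial rate remains.

**Corollary 5.** Suppose that the conditional densities in Proposition 4 extend analytically, with a common bound, to a fixed complex neighbourhood of $I$, and that the marginal density is bounded away from zero on $I$. There are $L_N=\log_2\log N+O(1)$ and $B_N=O(\log^5N)$ such that networks of width six, depth $L_N$ and weight bound $B_N$ satisfy $\mathcal R_N\ge c/\log N$ for $N\ge2$. The bound holds even among their $1$-Lipschitz members.

## 5 Consequences for a Benchmark Architecture

For the ticket demand benchmark, Shao et al. (2025) use three inputs, one of them endogenous, and hidden widths $(128,64,32)$. This network has $10{,}881$ parameters. Theorem 3 gives

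$$121{,}086\le\kappa_1\le553{,}409.$$

Under Assumptions 1 and 2, its minimax exponent lies between $1.3\times10^{-6}$ and $6.2\times10^{-6}$.

In the benchmark itself the price is conditionally Gaussian, and hence unbounded. Proposition 4 applies to that law of $(X,C)$ with $n=63\cdot31\cdot30$, and rules out any uniform exponent above $1.3\times10^{-5}$.

These are asymptotic worst-case statements, and the constants in the lower bounds can be very small. They do not conflict with good performance on a particular target.

## 6 Conclusion

A fixed ReLU architecture has an exact polynomial minimax rate for CMRs with a smooth and complete first stage. The rate is never faster than $N^{-1/4}$, and for widths of at least six its exponent decreases exponentially with depth. The lower bounds hold when the first stage is known, so debiasing and cross-fitting cannot remove them.

We have not determined the exact value of $\kappa$ for deep networks. For $D=1$ and large widths, our bounds differ by a factor of about $2^{L-1}$. For $D>1$, they determine only the order of $\log\kappa$.

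## Appendix A Proofs

We use two standard results.

**(S)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A positive semialgebraic function on $(0,1)$ equals $ct^\beta(1+o(1))$ as $t\downarrow0$, for some $c>0$ and rational $\beta$ (Bochnak et al., 1998).

**(V)** A semialgebraic family of functions is a VC-subgraph class (Stengle and Yukich, 1989). If it has envelope $G$, then the expected supremum of its centred sample means, in absolute value, is at most $c\|G\|_2N^{-1/2}$. The constant depends only on the family (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

### A.1 Proof of Theorem 1

Write $P_m^R=F_m^{R,0}$ and $Q_m^R=F_m^{R,\pi/m}$. For $0\le i\le m$, let $t_i=-\cos(i\pi/m)$. Let $\epsilon_i=1$ for $i\in\{0,m\}$ and $\epsilon_i=2$ otherwise. Then

$$P_m^R=\sum_{i\text{ even}}\epsilon_i\,\sigma(x-Rt_i),\qquad Q_m^R=\sum_{i\text{ odd}}\epsilon_i\,\sigma(x-Rt_i).\tag{2}$$

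For $0<\varphi<\pi/m$ and $R>0$, the knots of $F_m^{R,\varphi}$ are $x_0<\dots<x_{m-1}$, where

$$x_i=\begin{cases}-R\cos(i\pi/m+\varphi),&i\text{ even},\\-R\cos((i+1)\pi/m-\varphi),&i\text{ odd}.\end{cases}$$

Put $J_i=[x_{i-1},x_i]$ for $0\le i\le m$, with $x_{-1}=-\infty$ and $x_m=\infty$.

**Lemma 6 (One neuron per polygon).** Let $0<\lambda<1$, and suppose that $t_i,\lambda t_i\in J_i$ for all $i$. Set

$$\rho_0=R\cos\varphi,\qquad\rho_1=R\cos(\pi/m-\varphi),\qquad\alpha_j=\frac{1-\rho_j}{1-\lambda},$$

$$U_0=(1-\alpha_0)P_m^1+\alpha_0P_m^\lambda,\qquad U_1=(1-\alpha_1)Q_m^1+\alpha_1Q_m^\lambda.$$

Then $F_m^{R,\varphi}=\max(U_0,U_1)=U_1+\sigma(U_0-U_1)$.

*Proof.* Write $F=F_m^{R,\varphi}$. Let $\Lambda_i(x)=\sum_{k=0}^{i-1}(x-x_k)$ for $0\le i\le m$, and set $\Lambda_{-1}=\Lambda_0=0$ and $\Lambda_{m+1}=\Lambda_m$. Every $\Lambda_i$ is at most $F$, and $F=\Lambda_i$ on $J_i$. The cosine addition formula gives

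$$\Lambda_{i+1}-\Lambda_{i-1}=\epsilon_i(x-\rho_jt_i)\qquad\text{for }0\le i\le m,\ i\equiv j\pmod2.\tag{3}$$

Let $G_i\subset J_i$ be the segment joining $t_i$ to $\lambda t_i$. By (2), $U_j$ is the sum over $i\equiv j$ of

$$\epsilon_i\big[(1-\alpha_j)\sigma(x-t_i)+\alpha_j\sigma(x-\lambda t_i)\big].$$

This term is zero to the left of $G_i$ and affine on $G_i$. Since $1-\alpha_j+\alpha_j\lambda=\rho_j$, it equals (3) to the right of $G_i$.

If $i\not\equiv j$, the sum telescopes on $J_i$ and gives $U_j=\Lambda_i=F$ there. If $i\equiv j$, then within $J_i$ we have $U_j=\Lambda_{i-1}\le F$ to the left of $G_i$ and $U_j=\Lambda_{i+1}\le F$ to its right. Both $U_j$ and $F$ are affine on $G_i$, so the inequality holds there too. On every $J_i$, one of $U_0,U_1$ thus equals $F$ and the other is at most $F$. ∎

*Proof of Theorem 1(a).* The slopes follow from (2). The vertices of a regular polygon sum to zero, so $H_n$ vanishes for $x\ge1$ as well as for $x\le-1$. For a polynomial $g$ of degree less than $n$, integration by parts gives

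$$\int H_n\,g''=\sum_{k=0}^{n-1}g\Big(-\cos\frac{2\pi k}n\Big)-\sum_{k=0}^{n-1}g\Big(-\cos\frac{(2k+1)\pi}n\Big).$$

This is zero, because a trigonometric polynomial of degree less than $n$ has the same sum over every set of $n$ equally spaced angles. ∎

*Proof of Theorem 1(b).* If $L=1$, use (2). Otherwise set $\lambda=1-n^{-2}$. We arrange that, for each $\ell<L$, the four functions

$$P_m^1,\quad P_m^\lambda,\quad Q_m^1,\quad Q_m^\lambda,\qquad m=b_1\cdots b_\ell,$$

are linear combinations of the neurons in layer $\ell$. By (2), the first layer achieves this with $2b_1+2$ neurons.

Suppose that it holds in layer $\ell$. Put $b=b_{\ell+1}$ and $\varphi_j=j\pi/(mb)$. Split an $mb$-gon into $b$ rotated $m$-gons, and use that $F_m^{R,\varphi}$ is even and $2\pi/m$-periodic in $\varphi$. This gives

$$P_{mb}^R=\sum_{\substack{0\le j\le b\\j\text{ even}}}\epsilon'_jF_m^{R,\varphi_j},\qquad Q_{mb}^R=\sum_{\substack{0\le j\le b\\j\text{ odd}}}\epsilon'_jF_m^{R,\varphi_j},\tag{4}$$

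where $\epsilon'_j=1$ for $j\in\{0,b\}$ and $\epsilon'_j=2$ otherwise. The terms with $j=0$ and $j=b$ are $P_m^R$ and $Q_m^R$.

Lemma 6 applies to every other term, for $R\in\{1,\lambda\}$. Indeed, the numbers $t_i$ and $x_i/R$ are distinct interlacing points of the grid $\{-\cos(k\pi/n)\}$. The gaps of this grid are at least $2\sin^2(\pi/2n)\ge2n^{-2}$, and multiplication by $\lambda$ moves each point by at most $n^{-2}$.

In layer $\ell+1$, use four neurons to copy the four available functions, which are nonnegative. Add one neuron $\sigma(U_0-U_1)$ for each $R\in\{1,\lambda\}$ and $0<j<b$. By (4), these $2b+2$ neurons complete the induction.

The last layer needs only $R=1$ and need not copy $P_m^\lambda$. It therefore produces $H_n=P_n^1-Q_n^1$ with $b_L+2$ neurons and no output bias.

Finally, $|\alpha_j|$ and $|1-\alpha_j|$ are at most $2n^2$. Each function in (4) thus has coefficients at most $2n^3$ in the neurons of its layer. A pre-activation $U_0-U_1$ combines four such functions, so all parameters are at most $16n^5$. ∎

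### A.2 Moments and Ill-posedness

Let $\mathcal H_B$ be the set of differences of two members of $\mathcal F_D(\mathbf w,B)$, restricted to $I^D$. These functions are uniformly bounded and uniformly Lipschitz. Constants in this subsection may depend on $\mathbf w$, $D$ and $B$.

We use two consequences of homogeneity. First, multiplying the weights of each $\mathsf A_\ell$ by $t>0$ and its biases by $t^\ell$ multiplies the network by $t^{L+1}$. Hence, for all $B,B'>0$, there is $\tau>0$ with

$$\tau\,\mathcal F_d(\mathbf w,B)\subset\mathcal F_d(\mathbf w,B').\tag{5}$$

Second, multiplying all biases of $f$ by $\delta\in(0,1]$ produces $\delta f(\cdot/\delta)$, which stays in the class.

Say that $g$ has *sign polynomial* $\psi(t)=\prod_{i=1}^k(t-\tau_i)$ on an interval if the $\tau_i$ are distinct points of that interval and $g\psi$ does not change sign. A piecewise polynomial with $k$ sign changes has a sign polynomial of degree $k$.

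**Lemma 7.** Let $g$ be integrable on $[-\sqrt D,\sqrt D]$, with a sign polynomial $\psi$ of degree $k\le K$. Put $m(g)=\max_{j\le K}|\int t^jg|$. Then

$$\int|g\psi|\le c\,m(g),\qquad\Big|\int g\phi\Big|\le c\|\phi\|_{C^K}\,m(g).$$

*Proof.* We have $\int|g\psi|=|\int g\psi|$, and $\psi$ has bounded coefficients. This proves the first bound. Newton interpolation at the roots of $\psi$ gives $\phi=\phi_0+\phi_1\psi$, where $\phi_0$ is a polynomial of degree less than $k$. A divided difference of order $j$ is at most $\|\phi^{(j)}\|_\infty/j!$. Hence $\|\phi_1\|_\infty$ and the coefficients of $\phi_0$ are at most $c\|\phi\|_{C^K}$, which gives the second bound. ∎

**Lemma 8.** Let $r=K+D+1$. Every $h\in\mathcal H_B$ satisfies

$$\Big|\int h\phi\Big|\le c\|\phi\|_{C^r}M(h)\quad\text{for all }\phi\in C^r(I^D),\tag{6}$$

$$\|h\|_{L^2}\le c\,M(h)^{1/((D+1)(K+1))}.\tag{7}$$

*Proof.* Layer $\ell$ cuts each existing linear region by at most $w_\ell$ hyperplanes, hence into at most $(w_\ell+1)^D$ parts. So $h$ is affine on each cell of a partition of $I^D$ into at most $\Pi^{2D}$ convex polytopes. Each cell is defined by at most $2D+2\Pi$ inequalities. There are thus at most $K/(D+1)$ vertices in total.

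Extend $h$ by zero. For a unit vector $v$, let $g_v(t)$ be the integral of $h$ over the hyperplane $a\cdot v=t$. Between consecutive projections of vertices, the section of each cell has a fixed combinatorial type and vertices that are affine in $t$. On such an interval, $g_v$ is a polynomial of degree at most $D$. Therefore $g_v$ has at most $K$ sign changes. Also $m(g_v)\le cM(h)$, since $\int t^jg_v=\int(a\cdot v)^jh$.

Let $\widetilde h$ denote the Fourier transform of $h$. Lemma 7, applied to sines and cosines, gives

$$|\widetilde h(\xi)|\le c(1+|\xi|)^KM(h).$$

Extend $\phi$ to a function with fixed compact support and comparable $C^r$ norm. Then $|\widetilde\phi(\xi)|\le c\|\phi\|_{C^r}(1+|\xi|)^{-r}$, and Parseval's identity gives (6).

For (7), let $0<\eta\le1$. At distance at least $\eta$ from its roots, the sign polynomial of $g_v$ has modulus at least $\eta^K$. Since $g_v$ is uniformly bounded, Lemma 7 gives $\int|g_v|\le c\eta+c\eta^{-K}M(h)$. Optimising over $\eta$ yields $\|\widetilde h\|_\infty\le cM(h)^{1/(K+1)}$.

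As $h$ is bounded and Lipschitz on the cube, $\|h(\cdot+y)-h\|_{L^2}^2\le c|y|$. Comparing $h$ with its mollification at scale $\eta$ gives

$$\|h\|_{L^2}\le c\eta^{1/2}+c\eta^{-D/2}\|\widetilde h\|_\infty.$$

A second optimisation proves (7). ∎

**Lemma 9.** Let $\omega_B(t)=\sup\{\|h\|_{L^2}:h\in\mathcal H_B,\ M(h)\le t\}$. There is a rational $\beta>0$, depending only on $\mathbf w$ and $D$, such that $\omega_B(t)\asymp t^\beta$ as $t\downarrow0$. In particular,

$$\|h\|_{L^2}\le cM(h)^\beta\qquad\text{for all }h\in\mathcal H_B.\tag{8}$$

*Proof.* The cube can be divided into a bounded number of simplices with disjoint interiors, on each of which $h$ is affine. That a list of vertices and affine functions describes such a division is a first-order condition on these data and the network parameters. The integral of a polynomial over a simplex is the absolute value of a determinant times a polynomial in its coefficients and the vertices. By (S), $\mu_\gamma(h)$ and $\|h\|_{L^2}^2$ are semialgebraic in the network parameters. Hence $\omega_B$ is semialgebraic.

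It is positive because $\mathcal H_B$ contains small constants, and it tends to zero by (7). Now (S) supplies $\beta>0$, and (5) shows that $\beta$ does not depend on $B$. This gives (8) for small $M(h)$. Boundedness of $\mathcal H_B$ gives it for the remaining $h$. ∎

**We define $\kappa_D(\mathbf w)=3/(2\beta)$.** We bound this number first and then identify it with the minimax exponent.

### A.3 Proof of Theorem 3

*Lower bounds.* By (8), a family $h_\delta\in\mathcal H_B$ with $\|h_\delta\|_{L^2}\asymp\delta^{3/2}$ and $M(h_\delta)=O(\delta^n)$ as $\delta\downarrow0$ proves $\kappa\ge n$. We are free to choose $B$.

For (b), apply Theorem 1 with $b_\ell=\lfloor w_\ell/2\rfloor-1$ for $\ell<L$ and $b_L=2w_L-2$. The last layer has $2w_L$ neurons. Dividing them between two copies of the earlier layers writes $H_n$ as a difference of two networks of widths $\mathbf w$. Take $h_\delta(a)=\delta H_n(a_1/\delta)$. Its norm has order $\delta^{3/2}$, and

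$$\int x^j\,\delta H_n(x/\delta)\,dx=\delta^{j+2}\int x^jH_n(x)\,dx.$$

This vanishes for $j\le n-3$, so $M(h_\delta)=O(\delta^n)$. This proves (b).

For one hidden layer, fix $0<\tau_1<\dots<\tau_{2w}<1$. The functions $\sigma(\tau_j-y)$ are linearly independent on $[0,1]$. Some nonzero combination $g$ of them is therefore orthogonal there to $1,y,\dots,y^{2w-2}$. The function

$$h_\delta(a)=\delta\,g\big((1-a_1)/\delta\big)$$

is a difference of two networks of width $w$ with bounded parameters. Its norm has order $\delta^{3/2}$, and $M(h_\delta)=O(\delta^{2w+1})$. Hence $\kappa_D(w)\ge2w+1$. Every architecture can represent a single neuron, so the case $w=1$ also gives $\kappa_D(\mathbf w)\ge3$ for all $\mathbf w$.

*Upper bounds.* From (7), $\kappa_D\le\frac32(D+1)(K+1)\le\Pi^{c_D}$.

Now let $D=1$ and $k=2\Pi-2$. For $h\in\mathcal H_B$, divide $I$ into $k+1$ intervals on which $h$ is affine. We use the inequality

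$$\int_J|\Lambda\psi|\ge c_j\,|J|^{j+1}\max_J|\Lambda|,\tag{9}$$

valid for every interval $J$, affine $\Lambda$ and monic $\psi$ of degree $j$. To see it, rescale to $J=[0,1]$. The integral has a positive minimum over pairs of polynomials of these degrees with unit coefficient norm, and a monic polynomial has coefficient norm at least one.

One of the intervals has length at least $2/(k+1)$. Let $\Lambda$ be the affine function that agrees with $h$ there. Since $h$ has at most $k+1\le K$ sign changes, Lemma 7 and (9) give $\|\Lambda\|_{C^1(I)}\le cM(h)$.

Put $g=h-\Lambda$. Then $M(g)\le cM(h)$, and $g$ has a uniformly bounded Lipschitz constant. It vanishes at two of the $k+2$ endpoints, so it has at most $k-1$ sign changes.

Suppose that $g\ne0$. Choose the interval on which $\int g^2$ is largest, and let $\delta$ be its length and $\vartheta$ the maximum of $|g|$ on it. Since $g$ is Lipschitz and has a zero,

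$$c\,\vartheta^3\le\|g\|_{L^2}^2\le(k+1)\vartheta^2\delta.$$

Thus $\vartheta\le c\delta$. Lemma 7 and (9) also give $\vartheta\delta^k\le cM(g)$. Consequently,

$$\|g\|_{L^2}^{2(k+1)/3}\le c\,\vartheta\cdot\vartheta^{(2k-1)/3}\delta^{(k+1)/3}\le c\,\vartheta\delta^k\le cM(h).$$

Adding back $\Lambda$ yields $\|h\|_{L^2}\le cM(h)^{3/(2k+2)}$, which also holds when $g=0$. Hence $\kappa_1\le k+1=2\Pi-1$. For $L=1$ this equals $2w+1$, which completes (a) and (c). ∎

### A.4 Proof of Theorem 2

The lower bound uses Le Cam's two-point method, with a reduction in the spirit of Chen and Reiss (2011).

**Lemma 10.** Let $f,f'\in\mathcal F$ and $h=f'-f$. If $\|h\|_2\le1/2$ and $\|Th\|_2\le1/(\pi\sqrt N)$, then the minimax risk over $\{f,f'\}$ is at least $\|h\|_2/4$.

*Proof.* Let $\xi$ be independent of $(X,C)$, with density $\cos^2(\pi y/2)$ on $I$. It has mean zero and variance below $1/3$. Define

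$$\mathbb P:\ Y=f(X)+\xi,\qquad\mathbb P':\ Y=f(X)+Th(C)+\xi.$$

Under $\mathbb P'$, the residual $Y-f'(X)=Th(C)-h(X)+\xi$ has conditional mean zero and second moment at most $1/4+1/3$. So $(f,\mathbb P)$ and $(f',\mathbb P')$ both belong to $\mathcal M$.

The square root of the noise density has a derivative with squared $L^2$ norm $\pi^2/4$. Therefore

$$\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le\frac{\pi^2}4\|Th\|_2^2\le\frac1{4N}.$$

The laws of the two samples are then within $1/2$ in total variation. Under one of them, any estimator has error at least $\|h\|_2/2$ with probability at least $1/4$. ∎

*Lower bound.* Let $t=c_0N^{-1/2}$. Choose $h\in\mathcal H_B$ with $M(h)\le t$ and $\|h\|_{L^2}\ge\omega_B(t)/2$, and regard it as a function of $X$ that ignores $S$. Assumption 1 and (6) give $\|Th\|_2\le ct$ and $\|h\|_2\asymp t^\beta$. For small $c_0$, Lemma 10 yields $\mathcal R_N\ge cN^{-\beta/2}$.

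*Upper bound.* The functions $(Y-f(X))u(C)$, for $f\in\mathcal F$ and $u\in\mathcal U$, form a semialgebraic family by the proof of Lemma 9. Their envelope $|Y|+c$ has bounded second moment over $\mathcal M$. Let $\Delta$ be the supremum of the absolute deviations between their sample and population means. By (V), $\mathbb E\Delta\le cN^{-1/2}$.

Fix the sample and put $h=\widehat f-f_0$. Write $\mathbb E'$ for expectation over a new observation. Comparing $\widehat f$ with $f_0$ in (1) gives

$$|\mathbb E'[h(X)u(C)]|\le2\Delta\qquad\text{for all }u\in\mathcal U.\tag{10}$$

Fixing the context changes only the first-layer biases, so $h_s=h(\cdot,s)$ lies in $\mathcal H_{dB}$.

Let $\eta>0$. By Assumption 2 and compactness, $\mathcal S$ is covered by finitely many disjoint half-open boxes $\Omega$ with the following property. For each $\Omega$ and $|\gamma|\le K$, there are finitely many numbers $e_j$ and points $z_j$ such that

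$$\Big\|a^\gamma-\sum_je_j\Phi_{z_j,s}\Big\|_{C^r}\le\eta\qquad\text{for all }s\in\Omega\cap\mathcal S.$$

These choices do not depend on $h$. Since $\int h_s\Phi_{z,s}=\mathbb E'[h(X)1\{Z\le z\}\mid S=s]$, inequality (6) gives

$$\Big|\mu_\gamma(h_s)-\sum_je_j\,\mathbb E'[h(X)1\{Z\le z_j\}\mid S=s]\Big|\le c\eta M(h_s).$$

Multiply inside the absolute value by $\operatorname{sgn}\mu_\gamma(h_s)$, integrate over $s\in\Omega$, and apply (10). Summing over $\Omega$ and $\gamma$ yields

$$\mathbb E'M(h_S)\le c_\eta\Delta+c\eta\,\mathbb E'M(h_S),$$

where $c$ does not depend on $\eta$. Taking $c\eta\le1/2$ gives $\mathbb E'M(h_S)\le c\Delta$.

We have $2\beta=3/\kappa\le1$. The bound on the conditional density, (8) and Jensen's inequality now give

$$\|h\|_2^2\le c\,\mathbb E'\|h_S\|_{L^2}^2\le c\,\mathbb E'\big[M(h_S)^{2\beta}\big]\le c\Delta^{2\beta}.$$

A second application of Jensen's inequality gives $\mathbb E\|h\|_2^2\le cN^{-\beta}$. Thus $\mathcal R_N\asymp N^{-\beta/2}=N^{-3/(4\kappa)}$. ∎

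### A.5 Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* Let $h_\delta(x)=\tau\delta H_n(x_1/\delta)$ for $0<\delta\le1$. By Theorem 1 and (5), we can fix $\tau>0$ so that $h_\delta\in\mathcal F_d(\mathbf v,B)$, with zero output bias. Placing this network beside that of $f_0$ shows that $f_0+h_\delta\in\mathcal F$.

Expand the conditional density at zero to degree $n-3$. By Theorem 1(a), only the remainder contributes to $Th_\delta$, so $|Th_\delta|\le c\delta^n$. Since $\|h_\delta\|_2\asymp\delta^{3/2}$, letting $\delta\downarrow0$ gives $\nu=\infty$. Taking $\delta=c_0N^{-1/(2n)}$ and $f_N=f_0+h_\delta$ in Lemma 10 proves the lower bound. ∎

*Proof of Corollary 5.* Take every $b_\ell=2$, so that $n=2^L$, and compare $0$ with $h=H_n(x_1)/2$. Both functions are $1$-Lipschitz, and $|h|\le1/2$.

A function of slope $\pm1$ on an interval of length $l$ has squared $L^2$ norm at least $l^3/12$ there. The $n$ pieces of $H_n$ have total length two, so $\|H_n\|_{L^2}^2\ge2/(3n^2)$ by convexity. Hence $\|h\|_2\ge c/n$.

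By Bernstein's theorem, the analytic conditional densities are within $c\rho^{-n}$ of polynomials of degree $n-3$ on $I$, for a fixed $\rho>1$ (Trefethen, 2013, Theorem 8.2). Theorem 1(a) gives $|Th|\le c\rho^{-n}$. For a large constant $c_1$, choose $n$ to be a power of two between $c_1\log N$ and $2c_1\log N$. Set $B_N=16n^5$ and apply Lemma 10. ∎
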